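# The Number of Experiments Needed for Optimal Intervention Design in Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning is used to find an intervention that moves a causal system to a desired mean with few experiments. Here, we ask how many experiments are needed, as a function of the causal graph. We consider linear Gaussian models with bounded shift interventions, one sample per intervention, and noise level $\sigma\to0$. We introduce a graph parameter $h(\mathcal G)$, computable by maximum flows. For every directed acyclic graph, the least number of interventions that locates the optimal intervention with error of order $\sigma$ lies between $h(\mathcal G)$ and $3h(\mathcal G)$. On $p$ variables, $h(\mathcal G)<\sqrt p$. For the complete graph we also find the exact threshold for consistency: $T$ interventions suffice if and only if $T(T+1)/2\ge p-1$. On that graph, passive designs, the greedy rule and the causal integrated variance acquisition function of Zhang et al. all need $p-1$. The saving comes from shifting downstream variables much more strongly than upstream ones. For generic edge weights, the square-root bounds extend to unknown graphs at the cost of $O(\log p)$ further interventions.

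## 1 Introduction

In cellular reprogramming, process control and related fields, an experimenter knows the state that a system should reach but not the perturbation that produces it. Each trial is expensive, so the first thing to know about such a problem is how many trials it takes.

Zhang, Cammarata, Squires, Sapsis and Uhler [1] formulated this task for a linear causal model with a known directed acyclic graph (DAG) and unknown edge weights. Their method alternates Bayesian updates with the minimization of an acquisition function, the *causal integrated variance* (CIV). Their consistency result concerns the limit of many experiments. It does not say how few experiments can suffice, or which feature of the graph decides this.

Two standard approaches give upper bounds. One learns all edge weights, using as many interventions as the largest in-degree. The other is the upstream search of [2], which corrects the means one layer at a time, so that its cost is the depth of the graph. On the complete DAG with $p$ nodes, both counts are $p-1$. This may look unavoidable, since general linear systems need a linear number of input-output queries even without noise [3].

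We show that about $\sqrt{2p}$ interventions are enough, and that the relevant quantity is neither degree nor depth. In particular, we define a graph parameter through vertex-disjoint paths and prove that it determines the required number of interventions on every DAG within a factor of three. We then find the exact consistency threshold on the complete DAG, where CIV turns out to be quadratically suboptimal. Finally, we treat unknown graphs and discuss the limits of the small-noise regime. Related work and the origin of our tools are reviewed in Supplementary Information G.

## 2 Problem Setup

We use the model of [1] with one sample per time step. Let $\mathcal G$ be a DAG on $[p]$ with at least one edge, numbered so that parents precede children. The unknown matrix $B$ satisfies $B_{ik}=0$ unless $k\in\mathrm{pa}(i)$. At step $t$ the learner chooses a shift $a^{(t)}$ with $\|a^{(t)}\|\le1$ and observes

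$$x^{(t)}=A\big(a^{(t)}+\sigma\xi^{(t)}\big),\qquad A=(I-B)^{-1},\tag{1}$$

where the $\xi^{(t)}\sim\mathcal N(0,I)$ are independent. Norms are Euclidean or spectral. The target mean $\mu$ is assumed to have no zero entry, and the optimal intervention is $a^*=(I-B)\mu$.

A *policy* with budget $T$ knows $\mathcal G,\mu,\sigma$, chooses $T$ interventions, and returns an estimate $\hat a$. It may be randomized and adaptive. It is *passive* if its interventions do not depend on the observations. Its *error* is $\|\hat a-a^*\|$.

We fix $\mathcal G,\mu,T$ and let $\sigma\to0$. This describes interventions that are strong relative to the noise. It also describes bulk measurements: an experiment that reports only the average of $n$ samples with unit noise follows Eq. (1) with $\sigma=n^{-1/2}$.

We use $O_P$ as usual and write $Z=\Omega_P(f)$ if $\lim_{\delta\to0}\limsup_{\sigma\to0}\mathbb P(|Z|<\delta f)=0$. Our upper bounds for known graphs hold for every fixed $B$. Our lower bounds hold under the *prior* that draws the edge weights independently from $\mathcal N(0,1)$. By dominated convergence, an error that is $\Omega_P(f)$ under the prior can be $o_P(f)$ only for a Lebesgue-null set of $B$.

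A policy is *consistent* if its error tends to zero in probability for every $B$. Let $T^*(\mathcal G)$ be the least budget with which some policy has error $O_P(\sigma)$ for every $B$. No finite budget gives a smaller order of error (Lemma 1). None of our bounds on $T^*(\mathcal G)$ depends on $\mu$.

## 3 Design of the Interventions

Let $B_i$ be the vector of weights into node $i$. Each sample reveals $B_i^\top x_{\mathrm{pa}(i)}$ up to noise, while $a_i^*=\mu_i-B_i^\top\mu_{\mathrm{pa}(i)}$. Thus $a_i^*$ is known once $\mu_{\mathrm{pa}(i)}$ is close to a combination of the observed parent vectors with moderate coefficients.

Let $b_t$ be the posterior mean of $a^*$ after $t$ steps. The *greedy* intervention $b_t/\|b_t\|$ aims directly at $\mu$, and it misses at node $i$ because of errors at the ancestors of $i$. If these errors pass through a bottleneck of $m$ nodes, they lie in an $m$-dimensional subspace. Earlier samples spanning that subspace can then cancel them. This motivates the following definition.

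**Definition 1.** For $U\subseteq[p]$, let $\kappa(U,i)$ be the largest number of vertex-disjoint directed paths from $U$ to $\mathrm{pa}(i)$, allowing paths of length zero. For an integer $m\ge0$, set

$$U_0=[p],\qquad U_{k+1}=\{i:\kappa(U_k,i)>m\}.$$

The *level* of node $i$ is $\ell(i)=\max\{k:i\in U_k\}$, and $L_m$ is the largest level. The *fan index* of $\mathcal G$ is

$$h(\mathcal G)=\min\{m:L_m\le m\}.$$

The sets $U_k$ decrease by induction. They eventually vanish, because the first node of $U_k$ is not in $U_{k+1}$. The number $L_m$ is nonincreasing in $m$ and cannot decrease when edges are added. All these quantities can be computed in polynomial time by maximum flows.

### 3.1 Grading the Shifts

Each node has its own bottleneck and so appears to need its own $m$ samples. However, a node does not see shifts downstream of it, and it hardly sees upstream shifts that are much weaker than those at its own level. If the shifts grow geometrically with the level, the same $m$ samples serve all nodes.

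**Definition 2.** The *graded design of width $m$* sets $L=L_m$, $\varepsilon=\sigma^{1/(L+1)}$, $w_i=\varepsilon^{L-\ell(i)}$ and $W=\mathrm{diag}(w)$. It then proceeds as follows.

1. Draw a $p\times m$ standard Gaussian matrix $\Gamma$, and apply the $m$ columns of $W\Gamma$, each normalized to unit length.
2. Take $2L$ greedy steps and return the posterior mean of $a^*$.

### 3.2 Theoretical Results

The graded design has error $O_P(\sigma)$ for every width (Theorem 1). Conversely, a budget $T<L_T$ leaves an error of order at least $\sigma^{T/L_T}$ (Theorem 2). The reason is that a node can be solved only by gathering more information than was gathered at one of many disjointly connected ancestors, and these demands add up along the levels. Together, the two theorems give our main result:

$$h(\mathcal G)\le T^*(\mathcal G)\le3h(\mathcal G)\qquad\text{for every DAG }\mathcal G.\tag{2}$$

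Formal statements are in *Methods*, and proofs are in the Supplementary Information.

## 4 Applications

### 4.1 Varying Graph Types

Eq. (2) reduces the statistical question to a combinatorial one.

**Proposition 1.** *Write $h=h(\mathcal G)$.*

*(a) Every DAG has $h<\sqrt p$ and $T^*(\mathcal G)<2\sqrt{2p}$. The complete DAG has $h=\lceil\sqrt p\rceil-1$.*

*(b) The index $h$ is at most the largest in-degree and at most the length of a longest path. The number of edges is at least $h^2(h-1)$.*

*(c) Polytrees have $h^h\le p$, so $T^*(\mathcal G)=O(\log p/\log\log p)$. This order is attained.*

*(d) Erdős–Rényi DAGs with fixed positive edge probability have $T^*(\mathcal G)=\Theta(\sqrt p)$ with probability tending to one.*

### 4.2 Comparison of Acquisition Functions

Complete DAGs are used in many of the simulations in [1]. On these graphs our results give the following budgets. Here CV is the baseline of [1] that minimizes the largest posterior variance of $a^*$.

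| Policy | Vanishing error | Error $O_P(\sigma)$ |
|---|---|---|
| Best passive | $p-1$ | $p-1$ |
| Greedy, CV, CIV (under the prior) | $p-1$ | $p-1$ |
| Best adaptive | $\lceil(\sqrt{8p-7}-1)/2\rceil$ | less than $2\sqrt{2p}$ |

For $p=30$, CIV needs 29 interventions. The exact consistency threshold is 8, and the graded design of width 5 reaches error $O_P(\sigma)$ with 13. The early interventions of the better designs are made for later use, which a one-step look-ahead does not reward.

## 5 Discussion

In this work, we determined within a factor of three how many interventions optimal intervention design needs on any causal graph at small noise. Several limitations suggest further questions.

First, the error bound for the graded design is $K^{2L_m+1}\sigma$, where $K$ is polynomial in $p$ and the norms of the model. With $m=\lceil p/k\rceil-1$, fewer than $p/k+2k$ interventions give error $K^{2k-1}\sigma$ on any DAG. A constant-factor saving therefore costs a polynomial factor in accuracy, but our bound for the full square-root saving costs an exponential one. We do not know whether this is necessary. We make no claim about performance at the noise levels simulated in [1].

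Second, our designs shift many variables by precisely controlled amounts. Sparse interventions or a limited range of doses may change the answer.

Third, the factor of three in Eq. (2) remains open.

The rates in our upper bounds do not require independent or Gaussian noise. Their proofs use only $\|\xi^{(t)}\|=O_P(1)$, so they also hold with latent confounders.

## Methods

### Posterior Update

Let $X_{i,t}$ have columns $x^{(s)}_{\mathrm{pa}(i)}$ and let $y_{i,t}$ have entries $x_i^{(s)}-a_i^{(s)}$, for $s\le t$. Define

$$\Lambda_{i,t}=I+\sigma^{-2}X_{i,t}X_{i,t}^\top,\qquad \hat B_{i,t}=\sigma^{-2}\Lambda_{i,t}^{-1}X_{i,t}y_{i,t},$$

$$b_{i,t}=\mu_i-\hat B_{i,t}^\top\mu_{\mathrm{pa}(i)},\qquad v_{i,t}=\mu_{\mathrm{pa}(i)}^\top\Lambda_{i,t}^{-1}\mu_{\mathrm{pa}(i)}.$$

This is the update of [1] with known variances and prior covariance $I$ for each $B_i$. In their notation $M_i=\sigma^{-2}I$, so that the prior does not shrink with the noise. Write $\hat B_t$ for the full matrix of estimates. Let $\mathcal F_t$ be generated by the policy's random seed and its first $t$ observations.

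**Lemma 1.** *For every policy:*

*(a) $v_{i,t}=\min_{c}\big(\|\mu_{\mathrm{pa}(i)}-X_{i,t}c\|^2+\sigma^2\|c\|^2\big)$.*

*(b) $|b_{i,t}-a_i^*|^2\le v_{i,t}\big(\|B_i\|^2+\sum_{s\le t}(\xi_i^{(s)})^2\big)$.*

*(c) Under the prior and given $\mathcal F_t$, the $B_i$ are independent $\mathcal N(\hat B_{i,t},\Lambda_{i,t}^{-1})$, and the $a_i^*$ are independent $\mathcal N(b_{i,t},v_{i,t})$. The error is $\Omega_P(\max_i\sqrt{v_{i,T}})$, and in particular $\Omega_P(\sigma)$.*

### Bounds for Every DAG

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0\le m\le p$ and $\sigma,\delta\in(0,1)$. For any $B$, put $K=\big(p(2+\|A\|+\|B\|+\|\mu\|)/\delta\big)^C$. The graded design of width $m$ uses $m+2L_m$ interventions, and with probability at least $1-\delta$ its error is at most $K^{2L_m+1}\sigma$.*

**Theorem 2.** *If $T<L_T$, every policy with budget $T$ has error $\Omega_P(\sigma^{T/L_T})$ under the prior.*

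Taking $m=h(\mathcal G)$ in Theorem 1 gives the upper bound in Eq. (2). Theorem 2 applies to every $T<h(\mathcal G)$ and gives the lower bound.

### The Complete DAG

**Theorem 3.** *Let $\mathcal G$ be complete. If $T(T+1)/2\ge p-1$, a deterministic policy with budget $T$ has error $O_P(\sigma^{1/T})$ for every $B$. Otherwise, every policy with budget $T$ has error $\Omega_P(1)$ under the prior.*

Following [1], let $\bar v_i(a')$ be the value of $v_i$ obtained by adding the hypothetical sample $(I-\hat B_{t-1})^{-1}a'$ to the first $t-1$ samples. By [1, Proposition 2], CIV minimizes

$$\sum_i\Big(\bar v_i^2+2\bar v_i\big(\sigma^2+b_{i,t-1}^2+1/p\big)\Big)$$

over the unit sphere, while CV minimizes $\max_i\bar v_i$. Call a policy *myopic* if, under the prior, $\bar v_p(a^{(t)})=O_P(\sigma^2)$ at every step.

The hypothetical sample of the greedy intervention is $\mu/\|b_{t-1}\|$. By Lemma 1, it gives $\bar v_i\le\sigma^2\|b_{t-1}\|^2=O_P(\sigma^2)$ for all $i$. Hence the greedy policy is myopic. So is every policy whose CIV or CV value is no worse than that of the greedy choice, including the exact minimizers.

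**Theorem 4.** *Let $\mathcal G$ be complete and draw $B$ from the prior. Every passive or myopic policy with budget $T\le p-2$ has error $\Omega_P(1)$. After $p-1$ steps of a myopic policy, the posterior mean has error $O_P(\sigma)$.*

### Unknown DAG

**Theorem 5.** *Suppose $A_{ij}\ne0$ whenever $j$ is an ancestor of $i$, as holds for almost every $B$. Let $\delta\in(0,1)$. A policy that knows neither $\mathcal G$ nor its ordering can find a topological order with $\lceil\log_2(p^2/\delta)\rceil$ interventions, with probability at least $1-\delta$ for all sufficiently small $\sigma$.*

One can then apply Theorem 1 or 3 to the complete DAG in this order. Thus $\sqrt{2p}+O(\log(p/\delta))$ interventions give vanishing error outside an event of probability $\delta$. By Theorem 3, the leading term is optimal in the worst case even when the graph is known.

# Supplementary Information

## A Preliminary Lemmas

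We repeatedly use the following fact. If $Z$ is Gaussian with any mean and standard deviation $s$, then

$$\mathbb P(|Z|<\delta s)\le\delta.\tag{3}$$

*Proof of Lemma 1.* Drop the subscripts on $X,y,\Lambda$ and write $\mu'=\mu_{\mathrm{pa}(i)}$. The minimizer in (a) is $c=(X^\top X+\sigma^2I)^{-1}X^\top\mu'$. By the Woodbury identity, the minimum equals $\mu'^\top\Lambda^{-1}\mu'$.

For this $c$ we have $\hat B_{i,t}^\top\mu'=y^\top c$. Since $y=X^\top B_i+\sigma\xi_i$ with $\xi_i=(\xi_i^{(s)})_{s\le t}$,

$$b_{i,t}-a_i^*=B_i^\top(\mu'-Xc)-\sigma\xi_i^\top c.$$

The Cauchy–Schwarz inequality gives (b).

Given the seed, the likelihood of the observations is proportional to $\prod_i\exp(-\|y_{i,t}-X_{i,t}^\top B_i\|^2/2\sigma^2)$, also under adaptive sampling. This gives the posterior in (c). The error bound follows from Eq. (3), applied given $\mathcal F_T$ to a coordinate of largest variance. Finally, if $i$ has a parent, then $v_{i,T}\ge\|\mu'\|^2/\|\Lambda_{i,T}\|=\Omega_P(\sigma^2)$. ∎

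The next lemma is classical [7, 8]. We include its proof for completeness.

**Lemma 2.** *For every $B$, $\operatorname{rank}A_{\mathrm{pa}(i),U}\le\kappa(U,i)$. Equality holds for almost every $B$.*

*Proof.* The entry $A_{kj}$ is the sum, over directed paths from $j$ to $k$, of the products of their edge weights. By Menger's theorem, some set $S$ of $\kappa(U,i)$ nodes meets every path from $U$ to $\mathrm{pa}(i)$. Splitting each path at its first node in $S$ factors $A_{\mathrm{pa}(i),U}$ through $A_{\mathrm{pa}(i),S}$, which proves the inequality.

Now give weight one to the edges of a largest family of disjoint paths, and weight zero to all other edges. The submatrix indexed by the ends and starts of these paths is the identity. The corresponding minor is therefore a nonzero polynomial in $B$. ∎

## B Proof of the Upper Bound

*Proof of Theorem 1.* Write $f\lesssim g$ if $f\le\big(p(2+\|A\|+\|B\|+\|\mu\|)/\delta\big)^{C'}g$ for an absolute constant $C'$. Note that $\sigma\le\varepsilon w_i$ and $w_i\le1$ for all $i$. We proceed in four steps.

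**(i) A good event.** Fix $i$ and let $U=U_{\ell(i)}$. Since $i\notin U_{\ell(i)+1}$, Lemma 2 shows that $(AW)_{\mathrm{pa}(i),U}$ has rank $r\le m$. Let the rows of $P_i$ be an orthonormal basis of its row space, and let $\Gamma_U$ consist of the rows of $\Gamma$ indexed by $U$. The matrix $P_i$ is not random, so $P_i\Gamma_U$ is an $r\times m$ standard Gaussian matrix.

The squared Frobenius norm of its pseudoinverse is $\sum_k\rho_k^{-2}$, where $\rho_k$ is the distance from row $k$ to the span of the other rows. By Eq. (3), $\mathbb P(\rho_k<\eta)\le\eta$. A union bound and Markov's inequality give an event of probability at least $1-\delta$ on which

$$\|\Gamma\|,\quad \|\xi^{(t)}\|,\quad \|(P_i\Gamma_{U_{\ell(i)}})^+\|\ \lesssim\ 1\qquad\text{for all }i,t.$$

We work on this event. Lemma 1 then gives $|b_{i,t}-a_i^*|\lesssim\sqrt{v_{i,t}}\le\|\mu\|$, and hence $\|b_t\|\lesssim1$.

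**(ii) Cancellation.** Let $Y$ have columns $\|W\Gamma_{\cdot s}\|\,x^{(s)}$ for $s\le m$, so that $\|Y-AW\Gamma\|\lesssim\sigma$. We claim that for every $i$ and every $u\in\mathbb R^p$ there is $c\in\mathbb R^m$ with

$$\|c\|\lesssim\|u\|,\qquad\|(AWu-Yc)_{\mathrm{pa}(i)}\|\lesssim\varepsilon w_i\|u\|.\tag{4}$$

Take $c=(P_i\Gamma_U)^+P_iu_U$, or $c=0$ if $r=0$. Then $P_i(u-\Gamma c)_U=0$, so the coordinates in $U$ contribute nothing to $(AW(u-\Gamma c))_{\mathrm{pa}(i)}$. Every coordinate $j\notin U$ has $w_j\le\varepsilon w_i$. Replacing $AW\Gamma$ by $Y$ adds a term of norm $\lesssim\sigma\|u\|\le\varepsilon w_i\|u\|$. This proves Eq. (4).

**(iii) One update.** Let $t\ge m$. Suppose that $z$ is zero, or that $z=\lambda x^{(t)}$ with $|\lambda|\lesssim1$. Suppose also that $z=\mu+AWu+n$ for some vectors $u,n$. With $c$ from Eq. (4),

$$\mu-(z-Yc)=-(AWu-Yc)-n.$$

The vector $z-Yc$ is a combination of observed samples whose coefficient vector has norm $\lesssim1+\|u\|$. Lemma 1 therefore gives

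$$|b_{i,t}-a_i^*|\lesssim\varepsilon w_i\|u\|+\|n\|+\sigma.\tag{5}$$

**(iv) Iteration.** For $0\le s\le2L$, define

$$E_s=\max_i\frac{|b_{i,m+s}-a_i^*|}{\sigma+w_i\varepsilon^{s+1-L}}.$$

Apply Eq. (5) with $z=n=0$ and $u=-W^{-1}a^*$. Since $\|u\|\lesssim\varepsilon^{-L}$, we obtain $E_0\lesssim1$.

Next let $b=b_{m+s}$ with $s<2L$. Split each coordinate of $b-a^*$ in proportion to the two terms of the denominator. This gives

$$b-a^*=Wu+u',\qquad\|u\|\lesssim E_s\varepsilon^{s+1-L},\qquad\|u'\|\lesssim E_s\sigma.$$

The next greedy sample satisfies

$$\|b\|\,x^{(m+s+1)}=\mu+AWu+\big(Au'+\sigma\|b\|A\xi^{(m+s+1)}\big).$$

By Eq. (5), $E_{s+1}\lesssim1+E_s$. At $s=2L$ we have $\varepsilon^{s+1-L}=\sigma$, so the final error is at most $2\sqrt p\,E_{2L}\,\sigma$. This is at most $K^{2L+1}\sigma$ for a sufficiently large absolute constant $C$. ∎

## C Proof of the Lower Bound

*Proof of Theorem 2.* The case $T=0$ follows from Lemma 1(c). Let $T\ge1$, use the levels of width $m=T$, and write $L=L_T$. Define

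$$D_j=\det\Lambda_{j,T},\qquad s_{j,t}^2=\sigma^2+x^{(t)\top}_{\mathrm{pa}(j)}\Lambda_{j,t-1}^{-1}x^{(t)}_{\mathrm{pa}(j)},$$

with $D_j=1$ if $j$ has no parents. The matrix determinant lemma gives

$$1\le D_j=\prod_{t=1}^T\frac{s_{j,t}^2}{\sigma^2}\le\prod_{t=1}^T\Big(1+\frac{\|x^{(t)}\|^2}{\sigma^2}\Big)=O_P(\sigma^{-2T}).\tag{6}$$

Let $V_{i,t}$ be the span of $\mu_{\mathrm{pa}(i)}$ and the columns of $X_{i,t}$. Set

$$r_{i,t}=\operatorname{dist}\big(x^{(t)}_{\mathrm{pa}(i)},V_{i,t-1}\big),\qquad\gamma_{ij,t}=\operatorname{dist}\big(A_{\mathrm{pa}(i),j},V_{i,t-1}\big).$$

**(i) Uncertainty at $j$ forces new directions at $i$.** Fix $i,j,t$. Condition on $\mathcal F_{t-1}$ and on $(B_k,\xi_k^{(t)})$ for all $k\ne j$. This fixes $x^{(t)}_{\mathrm{pa}(j)}$. It also fixes the column $A_{\cdot j}$, since no path starting at $j$ uses an edge into $j$.

Solving the structural equations of the other nodes gives $x^{(t)}=u+x_j^{(t)}A_{\cdot j}$ with $u$ fixed. By Lemma 1(c), $x_j^{(t)}$ is conditionally Gaussian with standard deviation $s_{j,t}$. Project $x^{(t)}_{\mathrm{pa}(i)}$ onto the direction of the component of $A_{\mathrm{pa}(i),j}$ orthogonal to $V_{i,t-1}$. This shows that $r_{i,t}$ is at least the absolute value of a Gaussian variable with standard deviation $s_{j,t}\gamma_{ij,t}$. By Eq. (3), with probability at least $1-p^2T\delta$,

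$$r_{i,t}\ge\delta\,s_{j,t}\,\gamma_{ij,t}\qquad\text{for all }i,j,t.\tag{7}$$

**(ii) One ancestor stays outside the span.** For each $i$ with $\ell(i)\ge1$, fix a set $J_i\subseteq U_{\ell(i)-1}$ with $|J_i|=\kappa(J_i,i)=T+1$. Let $\theta$ be the least singular value among the matrices $A_{\mathrm{pa}(i),J_i}$. It depends only on $B$, and it is almost surely positive by Lemma 2.

Since $\dim V_{i,T-1}\le T$, there is a unit vector $z$ such that $A_{\mathrm{pa}(i),J_i}z$ is orthogonal to $V_{i,T-1}$. Projecting each column onto the orthogonal complement of this space gives

$$\theta\le\|A_{\mathrm{pa}(i),J_i}z\|\le\sum_{j\in J_i}|z_j|\,\gamma_{ij,T}.$$

The spaces $V_{i,t}$ increase with $t$. Hence some $j=j(i)\in J_i$ satisfies $\gamma_{ij,t}\ge\theta/\sqrt{T+1}$ for all $t\le T$. This index depends on the whole history, which is harmless because Eq. (7) holds for all $j$ at once.

**(iii) Comparing determinants.** Let $Z=[\mu_{\mathrm{pa}(i)},X_{i,T}]$. By the determinant lemma and Gram–Schmidt,

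$$D_i\Big(1+\frac{v_{i,T}}{\sigma^2}\Big)=\det(I+\sigma^{-2}Z^\top Z)\ge\frac{\det Z^\top Z}{\sigma^{2T+2}}=\frac{\|\mu_{\mathrm{pa}(i)}\|^2\prod_{t}r_{i,t}^2}{\sigma^{2T+2}}.$$

On the event (7), step (ii) and Eq. (6) now give

$$D_i\,(\sigma^2+v_{i,T})\ge c\,D_{j(i)},\qquad c=\Big(\frac{\delta^2\theta^2}{T+1}\Big)^T\min_k\mu_k^2.$$

Start at a node of level $L$. Since $\ell(j(i))\ge\ell(i)-1$, this inequality can be applied $L$ times in succession. We obtain

$$\big(\sigma^2+\max_iv_{i,T}\big)^L\,\max_iD_i\ge c^L.$$

The variable $c$ is almost surely positive, its law does not depend on $\sigma$, and $\delta$ is arbitrary. By Eq. (6), $\sigma^2+\max_iv_{i,T}=\Omega_P(\sigma^{2T/L})$. The term $\sigma^2$ is negligible because $T<L$. Lemma 1(c) completes the proof. ∎

**Remark (the exponent is attained).** Take layers $0,\dots,L$ with more than $T$ nodes each and all edges between consecutive layers, where $L=qT$ and $q\ge2$. Then $L_T=L$. Put $\varepsilon=\sigma^{1/q}$. Before normalization, let intervention $t$ equal $\varepsilon^{q-1-r}\mu$ on layer $(t-1)q+r$ for $0\le r<q$, and zero elsewhere. On each of these layers, the rescaled sample is $\varepsilon^{q-1-r}(\mu+O_P(\varepsilon))$. Lemma 1 gives error $O_P(\varepsilon)=O_P(\sigma^{T/L})$.

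## D Proofs for the Complete DAG

Throughout this section $\mathrm{pa}(i)=[i-1]$. Let $Q_t=[a^{(1)},\dots,a^{(t)}]$ and define

$$d_{i,t}=\min_c\big(\|(a^*-Q_tc)_{[i-1]}\|+\sigma\|c\|\big).$$

This quantity is nondecreasing in $i$.

**Lemma 3.** *For fixed $B$, and also under the prior, $\sqrt{v_{i,t}}=O_P(d_{i,t})$ and $d_{i,t}=O_P(\sqrt{v_{i,t}})$.*

*Proof.* Let $R=[i-1]$ and $\Xi=[\xi^{(1)},\dots,\xi^{(t)}]$. Since $A$ is lower triangular,

$$\mu_R-X_{i,t}c=A_{R,R}\,(a^*-Q_tc-\sigma\Xi c)_R.$$

The matrices $A_{R,R}$, $A_{R,R}^{-1}$ and $\Xi$ are $O_P(1)$. Both claims follow from Lemma 1(a). ∎

**Lemma 4.** *Draw $B$ from the prior, and let $n,t\ge1$ with $n+t<p$. Suppose that $Q_t$ is $\mathcal F_s$-measurable and that $v_{j,s}=\Omega_P(1)$ for $n<j\le n+t$. Then $v_{i,t}=\Omega_P(1)$ for all $i>n+t$.*

*Proof.* Condition on $\mathcal F_s$ and $a^*_{[n]}$, and note that $\|a^*_{[n]}\|\ge|\mu_1|>0$. The vectors $(\alpha a^*_{[n]}/\|a^*_{[n]}\|,\beta)$ with $\alpha\in\mathbb R$ and $\beta\in\mathbb R^t$ form a space of dimension $t+1$. Choose a unit vector in it that is orthogonal to the $t$ columns of $Q_t$ restricted to $[n+t]$. With $g=(a^*_{n+1},\dots,a^*_{n+t})$, we have

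$$d_{i,t}\ge\big|\,\alpha\|a^*_{[n]}\|+\beta^\top g\,\big|.$$

Fix $\eta\in(0,1/2)$. If $\|\beta\|<\eta$, the right side is at least $|\mu_1|/2-\eta\|a^*\|$. This exceeds $|\mu_1|/4$ outside an event whose probability tends to zero with $\eta$.

If $\|\beta\|\ge\eta$, the expression inside the absolute value is conditionally Gaussian by Lemma 1(c). Its variance is at least $\eta^2\min_{n<j\le n+t}v_{j,s}=\Omega_P(1)$, so Eq. (3) applies. As $\eta$ is arbitrary, $d_{i,t}=\Omega_P(1)$, and Lemma 3 completes the proof. ∎

*Proof of Theorem 3.* Let $n_t=1+t(t+1)/2$, so that $n_t=n_{t-1}+t$.

**Necessity.** We claim that $v_{i,t}=\Omega_P(1)$ for all $i>n_t$. For $t=0$, this holds because $v_{i,0}\ge\mu_1^2$. The inductive step is Lemma 4 with $n=n_{t-1}$ and $s=t-1$. If $p>n_T$, Lemma 1(c) gives error $\Omega_P(1)$.

**Sufficiency.** Suppose $p\le n_T$, and omit all coordinates beyond $p$ in what follows. Put $\varepsilon=\sigma^{1/T}$. Let $b'_{s-1}$ agree with $b_{s-1}$ on $[n_{s-1}]$ and vanish elsewhere. At step $s$, apply the normalization of

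$$\tilde a^{(s)}=\varepsilon^{T-s}\,b'_{s-1}+\sum_{k=s+1}^T\varepsilon^{T-k}\,e_{n_{k-1}+s},$$

where the $e_j$ are the coordinate vectors. This vector has a nonzero first coordinate, and its norm is $O_P(1)$.

We show by induction that $b_t-a^*=O_P(\varepsilon)$ on $[n_t]$. For $t=0$, we have $b_{1,0}=\mu_1=a_1^*$. For $t\ge1$, let $R=[n_t-1]$. The terms with $k>t$ vanish on $R$. Therefore, on $R$,

$$\varepsilon^{t-T}\tilde a^{(t)}=b'_{t-1},\qquad\varepsilon^{t-T}\tilde a^{(s)}=e_{n_{t-1}+s}+O_P(\varepsilon)\quad(1\le s<t).$$

The indices $n_{t-1}+s$ with $1\le s<t$ are exactly those in $R\setminus[n_{t-1}]$. By the induction hypothesis,

$$a^*=\varepsilon^{t-T}\Big(\tilde a^{(t)}+\sum_{s<t}a^*_{n_{t-1}+s}\,\tilde a^{(s)}\Big)+O_P(\varepsilon)\qquad\text{on }R.$$

Thus $d_{i,t}=O_P(\varepsilon+\sigma\varepsilon^{t-T})=O_P(\varepsilon)$ for $i\le n_t$. Lemmas 3 and 1(b) complete the induction. ∎

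*Proof of Theorem 4.* The case $T=0$ is immediate. For a passive policy, apply Lemma 4 with $n=1$, $s=0$ and $t=T$, followed by Lemma 1(c).

Now consider a myopic policy, and let $R=[p-1]$. The estimate $\hat B_{i,t}$ minimizes $\|y_{i,t}-X_{i,t}^\top\beta\|^2+\sigma^2\|\beta\|^2$ over $\beta$, and this objective is $O_P(\sigma^2)$ at $\beta=B_i$. Hence

$$\hat B_t=O_P(1),\qquad(I-\hat B_t)x^{(s)}=a^{(s)}+O_P(\sigma)\quad(s\le t).\tag{8}$$

By myopia and Lemma 1(a), there are coefficients $c_s=O_P(1)$ such that

$$\mu=c_t(I-\hat B_{t-1})^{-1}a^{(t)}+\sum_{s<t}c_sx^{(s)}+O_P(\sigma)\qquad\text{on }R.$$

Multiply by the leading block of the lower triangular matrix $I-\hat B_{t-1}$ and use Eq. (8). This gives $b_{t-1}=Q_tc+O_P(\sigma)$ on $R$. Collecting these relations over the first $t$ steps, we obtain a $t\times t$ matrix $N_t=O_P(1)$ with

$$[b_0,\dots,b_{t-1}]=Q_tN_t+O_P(\sigma)\qquad\text{on }R.\tag{9}$$

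We prove by induction on $0\le t\le p-1$ that

$$v_{i,t}=O_P(\sigma^2)\ \text{ for }i\le t+1,\qquad v_{i,t}=\Omega_P(1)\ \text{ for }i\ge t+2.\tag{10}$$

This is clear for $t=0$. Assume it for all $s<t$. By Lemma 1, the vector $b_s-a^*$ is then $O_P(\sigma)$ on $[s+1]$, while its coordinate $s+2$ is $\Omega_P(1)$. Taking $s=t-1$ and using Eq. (9) gives $d_{t+1,t}=O_P(\sigma)$. By Lemma 3, this proves the first half of Eq. (10).

For the second half, let $t\le p-2$ and restrict all vectors to $[t+1]\subseteq R$. The square matrix

$$[a^*,\ b_0-a^*,\ \dots,\ b_{t-1}-a^*]$$

has entries $O_P(1)$. Its entries above the diagonal are $O_P(\sigma)$, and its diagonal entries are $\Omega_P(1)$. Its determinant is therefore $\Omega_P(1)$. By column operations and Eq. (9), this determinant equals $\det[a^*,Q_t]\det N_t+O_P(\sigma)$. Since $\det N_t=O_P(1)$, we get $\det[a^*,Q_t]=\Omega_P(1)$.

The columns of $Q_t$ have norm at most one, so $d_{t+2,t}\ge|\det[a^*,Q_t]|$. Lemma 3 now gives the second half of Eq. (10). The theorem follows from Lemma 1(b) and (c). ∎

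## E Extension to the Unknown DAG Setting

*Proof of Theorem 5.* We maintain an ordered partition of the nodes such that no edge points to an earlier group. Initially there is one group.

In each round, choose a ranking $\pi:[p]\to[p]$ that increases from group to group and is uniformly random within each group. With $\varepsilon=\sigma^{1/p}$, apply the normalization of $(\varepsilon^{p-\pi(j)})_j$. Let $\tau(i)$ be the highest-ranked node among $i$ and its ancestors. Then

$$x_i=\big(A_{i,\tau(i)}+o_P(1)\big)\,\varepsilon^{p-\pi(\tau(i))}.$$

Rounding $\log|x_i|/\log\varepsilon$ therefore recovers every $\tau(i)$ with probability tending to one. The number of rounds is fixed, so it suffices to show that the procedure with exact $\tau$ fails with probability at most $\delta/2$.

The node $\tau(i)$ lies in the group of $i$, and $\tau(\tau(i))=\tau(i)$. Split each group according to the value of $\tau$, and order the parts by increasing rank of that value. From the part with value $u$, remove $u$ and place it alone just before the rest. An edge $j\to i$ implies $\pi(\tau(j))\le\pi(\tau(i))$. If $\tau(j)=\tau(i)=u$, then $i\ne u$ by acyclicity. So no edge points backward in the new partition.

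Let $k_i$ be the number of proper ancestors of $i$ in its group. The node $\tau(i)$ is uniform on the set consisting of these ancestors and $i$. Any of these ancestors that remains in the group of $i$ is a proper descendant of $\tau(i)$. The set contains at most $\binom{k_i+1}{2}$ ancestor-descendant pairs, so the new value of $k_i$ has conditional mean at most $k_i/2$.

After $\lceil\log_2(p^2/\delta)\rceil$ rounds, $\mathbb E\sum_ik_i\le\delta/2$. When all $k_i$ vanish, every order refining the partition is topological. ∎

## F Proofs for Graph Types

*Proof of Proposition 1.*

(a) On the complete DAG, $U_k=\{i:i>k(m+1)\}$. Thus $L_m=\lfloor(p-1)/(m+1)\rfloor$, and $L_m\le m$ exactly when $p\le(m+1)^2$. Deleting edges cannot increase $L_m$. Taking $m=\lceil\sqrt{2p}\rceil-1$ in Theorem 1 gives $m+2L_m<2\sqrt{2p}$.

(b) We have $L_m=0$ when $m$ is the largest in-degree, and $L_0$ is the length of a longest path. For the edge count, use width $h-1$, so that $U_h\ne\emptyset$. For $1\le k<h$, the first node of $U_{k+1}$ has at least $h$ ancestors in $U_k\setminus U_{k+1}$. Each of these $h(h-1)$ nodes has at least $h$ parents.

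(c) Use width $h-1$ again. In a polytree, the ancestral subtrees of distinct parents of a node are disjoint. By induction, the ancestral subtree of a node in $U_k$ has at least $h^k$ nodes. Conversely, the complete $k$-ary tree of depth $k$, directed toward its root, has at most $2k^k$ nodes and fan index $k$.

(d) Let $q$ be the edge probability and $k=\lfloor\sqrt{qp}/2\rfloor$. For large $p$, there is room for $k+1$ consecutive blocks of $\lceil2k/q\rceil$ nodes. By the Chernoff bound, with probability at least $1-pe^{-k/4}$, each node in a block after the first has at least $k$ parents in the preceding block. Then $L_{k-1}\ge k$, so $h\ge k$. Eq. (2) and part (a) complete the proof. ∎

## G Related Works

**Causal Experimental Design.** The model, the Bayesian update, and the greedy, CV and CIV rules are from [1]. Theorem 4 concerns a fixed budget and vanishing noise, so it does not conflict with the long-run analysis there. The closest earlier count of interventions is in [2], which introduced causal mean matching and upstream search. Its bounds concern the cost of finding source nodes in an undirected part of the graph with sparse interventions, given exact distributions. Here the cost comes from the unknown weights. Ailer, Hartford and Kilbertus [5] estimate the projection of a coefficient vector onto the subspace reached by their instruments, which is the principle behind Lemma 1. With exact distributions and hard interventions, logarithmically many experiments identify a DAG [6]. Theorem 5 recovers an ordering from a single sample per shift.

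**Matrix-Vector Complexity.** Without noise, our task is to solve $Aa=\mu$ from products with $A$. For large $p$, any algorithm without access to the transpose needs $\lceil p/2\rceil$ products to reach relative residual $1/2$ with probability $2/3$ on all orthogonal systems [3, Theorem 1.2]. The spectral bounds of [4] assume that the matrix is diagonalizable, and a unit triangular matrix other than the identity is not. A noiseless oracle can simulate Eq. (1) for any $\sigma$. Theorem 3 therefore shows that, in exact arithmetic, $\lceil\sqrt{2p}\rceil$ products solve a unit triangular system with arbitrarily small error.

**Techniques.** Geometric rescaling of a triangular matrix is a classical device. Saving operations by letting a small parameter tend to zero goes back to approximate bilinear algorithms [9]. Capturing a low-rank block with Gaussian probes is the randomized range finder [10], and the product formula in Eq. (6) is the usual identity for information gain [11]. The procedure of Section E combines random ranks [12] with the pivot splitting used in parallel reachability algorithms [13]. To our knowledge, the fan index, the use of one graded set of probes for all levels, and the comparison of determinants between nodes in Section C are new.
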